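# Online Graph Prediction with Shared Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification on a known graph whose nodes carry linear classifiers with margin $\gamma$. Suppose the classifiers span $K$ dimensions and have resistance-weighted cutsize $\Phi_R$. We give a polynomial-time algorithm making $\widetilde{\mathcal O}\big(K/\gamma^2+\Phi_R\sqrt K/\gamma\big)$ expected mistakes. In dimension at least $1/\gamma^2$, the worst-case margin bound of every kernel Perceptron is $\Omega(\Phi_R/\gamma^2)$, already for constant $K$. In such dimensions, and with $K$ replaced by a convex relaxation, we determine the optimal number of mistakes on every graph up to logarithmic factors. Assuming subexponential hardness of learning with errors with binary secrets, we also show that no polynomial-time algorithm removes the dependence on $\gamma$ from the cutsize term.

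## 1 Introduction

In online graph prediction with linear functions, the learner knows a connected undirected graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and $n\ge2$. The nodes carry unknown vectors $\boldsymbol u=(u_1,\dots,u_n)$ in the unit ball of $\mathbb R^d$. At time $t$ the learner is shown a node $i_t$ and an instance $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. It makes a prediction and is then told the label $y_t\in\{-1,+1\}$. The sequence is arbitrary, and nodes may repeat. We write $M$ for the number of mistakes.

For $\gamma\in(0,1]$, the hinge loss of the labelling $\boldsymbol u$ is
$$H(\boldsymbol u)=\sum_t\max\big\{0,\;1-y_t\,u_{i_t}^\top x_t/\gamma\big\},$$
and $\boldsymbol u$ has *margin* $\gamma$ if $H(\boldsymbol u)=0$. An edge $(i,j)$ is a *$\phi$-edge* if $u_i\ne u_j$. The *clusters* are the components left by deleting the $\phi$-edges. The *resistance-weighted cutsize* $\Phi_R(\boldsymbol u)$ is the sum of the effective resistances $r_{i,j}$ of the $\phi$-edges. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

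For binary node labels, Cesa-Bianchi, Gentile and Vitale [5] obtain $\mathcal O(\Phi_R\ln n)$ expected mistakes by predicting on the spine [9] of a random spanning tree. They end by raising the case of linear functions, for which they report that Laplacian kernels appear to give vacuous results.

The difficulty is that the cost of the graph and the cost of a linear function multiply. The multitask Perceptron [3] runs a kernel on pairs $(i,x)$. We show that every such kernel has a worst-case margin bound of order at least $\Phi_R/\gamma^2$. Running separate Perceptrons on pieces of the spine gives $\widetilde{\mathcal O}\big((1+\Phi_R)/\gamma^2\big)$, and this does not improve when $G$ has only two clusters. The tree may break a cluster into about $\Phi_R$ pieces, and each piece learns the same vector again.

In exponential time the two costs merely add. If there are $K$ distinct vectors, one can run Weighted Majority [12] over all assignments of $K$ Perceptrons to the nodes of the spine, as in [10]. With margin $\gamma$ this gives
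$$\mathcal O\big(K/\gamma^2+\Phi_R\log(nK)\big).\tag{1}$$
Herbster, Pasteris and Tse [10] obtain additive bounds efficiently in a switching multitask model, but for functions whose values on the instances are exactly $\pm1$. In the statistical setting, the trace-norm bounds of [13] improve on separate learning when the covariance has small operator norm, and [1] treats halfspaces sharing a few coordinates. For arbitrary sequences with margin $\gamma$, we know of no earlier polynomial-time algorithm that pays $o(1/\gamma^2)$ per $\phi$-edge in arbitrary dimension, even with two clusters.

This paper addresses two questions: whether an efficient learner can share a linear function among distant parts of the tree, and what it must still pay per $\phi$-edge.

Theorem 1 gives a polynomial-time algorithm with
$$\mathbb E\,M=\mathcal O(H)+\widetilde{\mathcal O}\Big(\frac K{\gamma^2}+\frac{\sqrt K}{\gamma}\,\Phi_R\Big)$$
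whenever the vectors span at most $K$ dimensions. Up to logarithms, the cost $1/\gamma^2$ is paid once per dimension, whatever the cutsize. When there are at most $K$ distinct vectors, Theorem 2 replaces $\sqrt K/\gamma$ by $\gamma^{-1-\varepsilon}$, for any fixed $\varepsilon>0$, with a larger but polynomial first term.

For $d\ge1/\gamma^2$, Theorem 3 gives a lower bound on every graph in terms of a convex relaxation of $K$. Up to logarithms, it is matched by the better of Theorem 1 and separate Perceptrons. Theorem 4 shows that kernels pay $1/\gamma^2$ per unit of cutsize, and that every guarantee convex in $\boldsymbol u$ pays $1/\gamma$. Theorem 5 shows that, under a lattice assumption, (1) cannot be attained in polynomial time.

## 2 Predicting linear functions on a spanning tree

Define the *spread* of a labelling as
$$\tau(\boldsymbol u)=\min\big\{\operatorname{tr}P\;:\;P\succeq u_iu_i^\top\text{ for all }i\big\}.$$
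Taking $P$ to be a projection shows that $\tau(\boldsymbol u)$ is at most the dimension of the span of the $u_i$. It is therefore at most the number of distinct vectors, and at most the number of clusters.

**Theorem 1** *There is an algorithm that, given $G$, $\gamma\in(0,1]$ and $\tau\ge1$, satisfies*
$$\mathbb E\,M=\mathcal O\left(H(\boldsymbol u)+\Big(\frac{\tau}{\gamma^2}+\frac{\sqrt\tau}{\gamma}\,\Phi_R(\boldsymbol u)\log n\Big)\log\frac{2\tau}{\gamma^2}\right)$$
*for every sequence and every labelling with $\tau(\boldsymbol u)\le\tau$. Its only randomness is one uniform spanning tree. Once the tree is drawn and linearized, each trial takes time $\mathcal O(\log n)+d\cdot\mathrm{poly}(\tau/\gamma)$.*

The idea is as follows. Each piece of the spine forms a signed sum of its mistaken instances, and a matrix potential keeps the operator norm of these sums small. This alone gains nothing when many pieces see instances in the same direction. We therefore whiten the instances within each piece. Whitening reweights earlier examples, and one negative weight could cancel the margin of $1/\gamma$ others. A second potential keeps all the weights near one.

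The whitening is that of the second-order Perceptron [4], and the matrix potential is of the kind used in [8, 16]. Choosing signs by a potential goes back at least to [14]. What is new is the combination, in particular the control of the weights.

**The spine.** Draw a uniform spanning tree $T$, and let $S$ be the path listing its nodes in depth-first order. Let $\Phi_T$ and $\Phi_S$ count the edges of $T$ and $S$ whose endpoints carry different vectors. The tree paths between consecutive nodes of $S$ use each edge at most twice, so $\Phi_S\le2\Phi_T$. By Kirchhoff's formula,
$$\mathbb E\,\Phi_S\le2\Phi_R(\boldsymbol u).\tag{2}$$

**Blocks and groups.** The algorithm has positive integer parameters $m$, $q$ and $L$, with $L\ge\ln(8qm)$. Put $a=16L$.

A *block* is an interval of $S$ with a list of stored examples. The open blocks partition $S$, and initially there is a single empty block. Each example is handled by the open block containing its node, and is stored there if and only if the prediction was wrong.

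A block holding $m$ examples is *full*. It is closed and replaced by two empty blocks covering its halves. If it consists of one node, it is replaced by one empty block on that node.

Blocks are arranged in *groups* of $q$ in order of creation, and stay in their group after closing. Unassigned places in the last group count as empty blocks.

**Whitening.** For a block $B$ storing $(x_1,y_1),(x_2,y_2),\dots$, define
$$A_j=aI+\sum_{l\le j}x_lx_l^\top,\qquad g_j=aA_{j-1}^{-1}x_j,\qquad\beta_{l,j}=x_l^\top A_{j-1}^{-1}x_j\quad(l<j),$$
$$w_B=\sum_jy_jg_j,\qquad b_l=\sum_{j>l}y_j\beta_{l,j},\qquad v_l=\sum_{j>l}\beta_{l,j}^2 .$$
Neither $g_j$ nor $\beta_{l,j}$ depends on the labels.

**Lemma 1** *In every block, $\|g_j\|\le1$, $\ \sum_jg_jg_j^\top\preceq2aI$, $\ v_l\le2/a$, and $w_B=\sum_l(y_l-b_l)x_l$.*

*Proof:* The first claim follows from $A_{j-1}\succeq aI$. Since $x_j^\top A_{j-1}^{-1}x_j\le1$, the Sherman–Morrison formula gives
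$$A_{j-1}^{-1}x_jx_j^\top A_{j-1}^{-1}\preceq2\big(A_{j-1}^{-1}-A_j^{-1}\big).$$
Summed over $j>l$, the right side is at most $2A_l^{-1}\preceq(2/a)I$. The case $l=0$ gives the second claim. Evaluating the quadratic form at $x_l$ gives the third. Finally,
$$x_j=A_{j-1}A_{j-1}^{-1}x_j=g_j+\sum_{l<j}\beta_{l,j}x_l,$$
which gives the fourth. □

**The prediction rule.** Consider a function of the examples stored in a group. Call it *balanced* if, for every non-full block and every instance $x$, its average over $y=\pm1$ after storing $(x,y)$ in that block is at most its current value.

A group has $qm$ storage positions. Let $\Gamma$ be the sum over these positions of
$$\cosh(ab_l/4)\,\exp(-a^2v_l/32),$$
where an unfilled position contributes $1$. A newly filled position also contributes $1$. The average of $\cosh(z\pm z')$ is $\cosh z\cosh z'\le e^{z'^2/2}\cosh z$, so $\Gamma$ is balanced.

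The algorithm also uses a *test* $\Theta$. This is a nonnegative balanced function with initial value at most $2qm$, which we specify separately for each theorem. At time $t$, consider the group of the open block containing $i_t$. The algorithm predicts the label $y$ for which $\Gamma+\Theta$ would be **larger** after storing $(x_t,y)$, breaking ties arbitrarily.

**Lemma 2** *At all times every group has $\Theta\le4qm$, and every block has $w_B=\sum_l\alpha_ly_lx_l$ with all $\alpha_l\in[1/2,3/2]$.*

*Proof:* On a mistake, the stored label is the one giving the smaller value of $\Gamma+\Theta$. This value is at most the average of the two, so $\Gamma+\Theta$ never increases and stays at most $3qm$.

If $|b_l|\ge1/2$, then by Lemma 1 position $l$ alone contributes at least
$$\tfrac12e^{a/8-a/16}=\tfrac12e^L\ge4qm$$
to $\Gamma$, which is impossible. Now take $\alpha_l=1-y_lb_l$. □

A group is updated at most $qm$ times. The proof therefore still works if $\Gamma+\Theta$ is evaluated with additive error $1/4$, so exact arithmetic is not needed.

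Fix a labelling $\boldsymbol u$ and the end of the sequence. Call a block $B$ *good* if it is full, all its nodes carry the same vector $u_B$, and the hinge loss of its stored examples is at most $m/6$.

**Lemma 3** *Every good block has $u_B^\top w_B\ge\gamma m/4$. If every group contains at most $q/4$ good blocks, then*
$$M\le24H(\boldsymbol u)+m(q+2)+4m\,\Phi_S\lceil\log_2n\rceil .$$

*Proof:* Let $h_l$ be the hinge losses of the examples in a good block. By Lemma 2,
$$u_B^\top w_B\ge\gamma\sum_l\alpha_l(1-h_l)\ge\gamma\Big(\frac m2-\frac32\cdot\frac m6\Big)=\frac{\gamma m}4 .$$

Let $N$ be the number of blocks ever created, and $F$ the number of full blocks that are not good. An edge of $S$ lies inside at most $\lceil\log_2n\rceil$ blocks, and no trial is stored twice. Hence
$$F\le\Phi_S\lceil\log_2n\rceil+6H(\boldsymbol u)/m .$$
There are at most $(q/4)\lceil N/q\rceil\le(N+q)/4$ good blocks, and each full block creates at most two new ones. Thus $N\le1+2F+(N+q)/2$, that is, $N\le q+2+4F$. The claim follows from $M\le mN$. □

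*Proof of Theorem 1:* Let $\kappa=\tau/\gamma^2\ge1$, and set
$$L=\lceil12+2\ln\kappa\rceil,\qquad q=\lceil2\sqrt\kappa\,\rceil,\qquad m=2aq=32Lq,\qquad\eta=\sqrt{2L/m}.$$
Then $8qm\le2304L\kappa\le e^L$, as required.

Fix a group, and index the coordinate vectors $e_B$ of $\mathbb R^q$ by its blocks. To an example stored in $B$, with label $y$ and whitened instance $g$, associate the symmetric matrix $X=\eta(e_Bg^\top+ge_B^\top)$ on $\mathbb R^q\oplus\mathbb R^d$. Summing over the group, define
$$Y=\sum\big(yX-X^2/2\big),\qquad\Theta=\operatorname{tr}\big(e^Y-I\big)+q+qm .$$
The rank of $Y$ is at most $q+qm$. Hence $\Theta$ is at least the sum of $e^\lambda$ over the nonzero eigenvalues $\lambda$ of $Y$, and in particular $\Theta\ge0$. By the Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$,
$$\frac12\sum_{y=\pm1}\operatorname{tr}e^{Y+yX-X^2/2}\le\operatorname{tr}\big(e^Y\cosh(X)\,e^{-X^2/2}\big)\le\operatorname{tr}e^Y .$$
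So $\Theta$ is a test, and Lemma 2 gives $\lambda_{\max}(Y)\le L$.

We have $X^2=\eta^2\big(\|g\|^2e_Be_B^\top+gg^\top\big)$. By Lemma 1,
$$\sum X^2\preceq\eta^2\max\{m,2aq\}\,I=2L\,I .$$
Let $W$ be the $q\times d$ matrix with rows $w_B^\top$, and $\|W\|$ its operator norm. The largest eigenvalue of $\sum yX=Y+\frac12\sum X^2$ is $\eta\|W\|$. Therefore $\eta\|W\|\le2L$, that is, $\|W\|^2\le2Lm$.

Choose $P\succeq u_iu_i^\top$ for all $i$, with $\operatorname{tr}P\le\tau$. If the group has $k$ good blocks, Lemma 3 gives
$$k\Big(\frac{\gamma m}4\Big)^2\le\sum_Bw_B^\top Pw_B=\operatorname{tr}\big(PW^\top W\big)\le2\tau Lm .$$
Hence $k\le32\kappa L/m=\kappa/q\le q/4$. Since $m(q+2)=\mathcal O(L\kappa)$ and $m=\mathcal O(L\sqrt\kappa)$, Lemma 3 and (2) yield the mistake bound.

Finding the open block takes time $\mathcal O(\log n)$. Everything else is computed from the inner products among $x_t$ and the at most $qm$ instances stored in one group. □

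If $\tau$ is unknown, Weighted Majority over $\tau=1,2,4,\dots\le2n$ costs a constant factor and $\mathcal O(\log\log(2n))$ further mistakes, and the running time remains polynomial.

Two special cases involve no graph structure. Placing $n$ tasks on a path gives $\widetilde{\mathcal O}(K/\gamma^2+n\sqrt K/\gamma)$ mistakes for arbitrarily interleaved tasks whose margin-$\gamma$ classifiers span $K$ dimensions. Separate Perceptrons give $n/\gamma^2$. Placing the trials on a path gives $\widetilde{\mathcal O}(K/\gamma^2+\Phi\sqrt K/\gamma)$ mistakes for a target that switches $\Phi$ times among $K$ such classifiers.

## 3 Prediction with many distinct functions

The cutsize term of Theorem 1 improves on separate Perceptrons only when $\tau<1/\gamma^2$. If we count distinct vectors rather than dimensions, a test of higher degree removes this restriction.

**Theorem 2** *Let $\gamma\in(0,1]$, let $K\ge1$ be an integer, let $D\ge2$ be even, and put $Q=2^{10}K^2D^2(4/\gamma)^{2D}$. There is an algorithm satisfying*
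$$\mathbb E\,M=\mathcal O\left(H(\boldsymbol u)+Q+\frac{D\,K^{1/D}\sqrt{\log Q}}{\gamma}\,\Phi_R(\boldsymbol u)\log n\right)$$
*for every sequence and every labelling with at most $K$ distinct vectors. Once the spine is built, each trial takes time $\mathcal O(\log n)+d\cdot\mathrm{poly}(Q)$. In particular, for each fixed $\varepsilon\in(0,1]$, a polynomial-time algorithm achieves*
$$\mathbb E\,M\le\mathcal O\big(H(\boldsymbol u)\big)+(2K/\gamma)^{\mathcal O(1/\varepsilon)}+\widetilde{\mathcal O}\big(\gamma^{-1-\varepsilon}\,\Phi_R(\boldsymbol u)\big).$$

The proof uses a bound on the elementary symmetric polynomial $e_D$.

**Lemma 4** *Let $c_1,\dots,c_s$ be real numbers with sum $\sigma$ and $\sum_jc_j^2\le\rho^2$, where $\rho>0$. For even $D\ge2$,*
$$D!\,e_D(c_1,\dots,c_s)\ge\tfrac12\big(\sigma^D-(5D\rho)^D\big).$$

*Proof:* Let $f(z)=\prod_j(1+zc_j)e^{-zc_j}=\sum_kf_kz^k$. For complex $\zeta$,
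$$|(1+\zeta)e^{-\zeta}|^2=\big(1+2\operatorname{Re}\zeta+|\zeta|^2\big)e^{-2\operatorname{Re}\zeta}\le e^{|\zeta|^2}.$$
Hence $|f|\le\sqrt e$ on the circle $|z|=1/\rho$, and Cauchy's estimate gives $|f_k|\le2\rho^k$. Also $f_0=1$.

Now $e_D$ is the coefficient of $z^D$ in $e^{\sigma z}f(z)$. With $\mu=\max\{|\sigma|,5D\rho\}$,
$$\big|D!\,e_D-\sigma^D\big|\le\sum_{k=1}^D2(D\rho)^k\mu^{D-k}\le\frac{\mu^D}2\le\frac{\sigma^D+(5D\rho)^D}2 .\qquad\square$$

*Proof of Theorem 2:* Set
$$L=\lceil2\ln Q\rceil,\qquad\sigma_0=5D\sqrt{2a},\qquad m=\big\lceil4\sigma_0(8K)^{1/D}/\gamma\big\rceil,\qquad q=\lceil Q/m\rceil .$$
Then $m\le321D\sqrt{KL}/\gamma\le\sqrt{QL}\le Q$. Thus $Q\le qm\le2Q$ and $L\ge\ln(8qm)$.

For a block $B$, define the tensor
$$Z_B^{(D)}=\sum_{j_1<\dots<j_D}(y_{j_1}g_{j_1})\otimes\dots\otimes(y_{j_D}g_{j_D}),$$
and let $Z$ be the sum of these tensors over a group. Storing an example in $B$ adds $y\,Z_B^{(D-1)}\otimes g$ to $Z$. The Euclidean norm of this increment is at most $\Delta=m^{D-1}/(D-1)!$. Therefore
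$$\Theta=\|Z\|^2/\Delta^2+(\text{number of unfilled positions in the group})$$
is a test. Lemma 2 gives $\|Z\|\le2\Delta\sqrt{qm}$.

For $\|u\|\le1$, the inner product $\langle u^{\otimes D},Z_B^{(D)}\rangle$ is $e_D$ evaluated at the numbers $c_j=y_ju^\top g_j$. Their sum is $u^\top w_B$, and $\sum_jc_j^2\le2a$ by Lemma 1.

Apply Lemma 4 to each of the $q$ blocks and each distinct vector $u$ of the labelling, and add the inequalities. If the group has $k$ good blocks, then
$$\frac12\Big(k\big(\gamma m/4\big)^D-qK\sigma_0^D\Big)\le D!\,K\|Z\|\le2KD\,m^{D-1}\sqrt{qm}.$$
Since $4KD(4/\gamma)^D=\sqrt Q/8$, this gives
$$k\le qK\Big(\frac{4\sigma_0}{\gamma m}\Big)^D+\frac q8\sqrt{\frac Q{qm}}\le\frac q4 .$$
Lemma 3 and (2) now yield the bound, because $m(q+2)\le4Q$.

The tensors need not be stored. The inner product $\langle Z_B^{(D)},Z_{B'}^{(D)}\rangle$ is a sum, over pairs of increasing index sequences, of products of inner products. Dynamic programming over the sequence length and the two last indices computes it in time polynomial in $m$ and $D$, as in [11].

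For the last claim, take the least even $D\ge2$ with $K^{1/D}\le(4/\gamma)^\varepsilon$. Then $(4/\gamma)^D\le(4/\gamma)^2K^{1/\varepsilon}$, so $Q=(2K/\gamma)^{\mathcal O(1/\varepsilon)}$ and $D=\mathcal O(\varepsilon^{-1}\log 2K)$. □

## 4 Lower bounds

In Theorems 3 and 4, $G$ is any connected graph, $k\in\{1,\dots,n\}$, and $d\ge1/\gamma^2$. Write $e_1,\dots,e_d$ for the coordinate vectors.

Following [6], let $U$ consist of the $k$ nodes with the smallest values of $\sum_{j:(i,j)\in E}r_{i,j}$. These values add up to $2(n-1)$ over $V$. Hence every labelling that vanishes outside $U$ has $\Phi_R\le2k$.

**Theorem 3** *For every $\tau\ge1$ and every randomized algorithm, there is a sequence on which some labelling with $\Phi_R(\boldsymbol u)\le2k$ and $\tau(\boldsymbol u)\le\tau$ has margin $\gamma$, and*
$$\mathbb E\,M=\Omega\left(\min\Big\{\frac k{\gamma^2},\ \frac\tau{\gamma^2}+\frac{k\sqrt\tau}\gamma\Big\}\right).$$

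*Proof:* Fix $k'\le k$ nodes of $U$ and an integer $s\le1/\gamma^2$. Give these nodes the vectors $u_i=\gamma\sum_{j\le s}\sigma_{i,j}e_j$, with independent uniform signs $\sigma_{i,j}$. Give all other nodes the zero vector. Present each of the $k's$ pairs $(i,e_j)$ once, with label $\sigma_{i,j}$. The margin is $\gamma$, and any algorithm makes $k's/2$ mistakes on average.

The spread is at most $k'$. It is also at most $\gamma^2s^2$, as witnessed by $P=\gamma^2s\sum_{j\le s}e_je_j^\top$. We may therefore use either of the choices
$$k'=\min\{k,\lfloor\tau\rfloor\},\ \ s=\lfloor1/\gamma^2\rfloor\qquad\text{or}\qquad k'=k,\ \ s=\big\lfloor\min\{\sqrt\tau/\gamma,\,1/\gamma^2\}\big\rfloor .$$
The better of the two gives the claim. □

To match the first term of the minimum, run a Perceptron in each block, with $m=\lfloor1/\gamma^2\rfloor+1$. Only blocks containing a $\phi$-edge of $S$ can become full, so $\mathbb E\,M=\mathcal O\big((1+\Phi_R\log n)/\gamma^2\big)$. Theorem 1 matches the second term. Thus, on every graph, the expression in Theorem 3 is the minimax number of mistakes for these budgets, up to a factor $\mathcal O\big(\log n\,\log(2\tau/\gamma^2)\big)$.

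The next result concerns labellings with only three distinct vectors. Let $\mathcal U$ be the set of labellings that vanish outside $U$ and take values in $\{v,-v\}$ on $U$, for some $v$ in the unit ball.

**Theorem 4** *(i) Let $\psi$ map pairs $(i,x)$ into the unit ball of a Hilbert space. There is a sequence on which some $\boldsymbol u\in\mathcal U$ has margin $\gamma$, while every $w$ satisfying $y_t\langle w,\psi(i_t,x_t)\rangle\ge1$ for all $t$ has $\|w\|^2\ge k\lfloor1/\gamma^2\rfloor$.*

*(ii) Suppose $f$ is convex, and an algorithm guarantees $\mathbb E\,M\le f(\boldsymbol u)$ whenever $\boldsymbol u$ has margin $\gamma$. Then $f(\boldsymbol u)\ge k\lfloor1/\gamma\rfloor/2$ for some $\boldsymbol u\in\mathcal U$.*

*Proof:* (i) We use the standard averaging argument for margins. Let $s=\lfloor1/\gamma^2\rfloor$. For $i\in U$, set $u_i=\sigma_i\gamma\sum_{j\le s}\sigma'_je_j$, with independent uniform signs. Present all pairs $(i,e_j)$ with $i\in U$ and $j\le s$. The labels $\sigma_i\sigma'_j$ are pairwise uncorrelated, so some choice of signs gives
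$$\Big\|\sum_{i,j}\sigma_i\sigma'_j\,\psi(i,e_j)\Big\|^2\le ks .$$
Adding the $ks$ constraints on $w$ yields $ks\le\|w\|\sqrt{ks}$.

(ii) Use the construction of Theorem 3 with $k'=k$ and $s=\lfloor1/\gamma\rfloor$. For some choice of signs, $f(\boldsymbol u)\ge ks/2$. This labelling is the average over $j\le s$ of the labellings $u^{(j)}_i=\gamma s\,\sigma_{i,j}e_j$, each of which belongs to $\mathcal U$. By convexity, $f$ is at least $ks/2$ at one of them. □

By (i), no kernel on pairs $(i,x)$, Laplacian or otherwise, has a Perceptron margin bound below order $k/\gamma^2$ throughout $\mathcal U$. By (ii), no convex guarantee improves the exponent of $1/\gamma$ in the cutsize term of Theorem 1.

We finally consider arbitrary polynomial-time algorithms. We use the following subexponential form of the learning-with-errors assumption with binary secrets; see [2] for its relation to the standard problem.

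**Assumption (LWE).** For every $\beta<1$ there are even moduli $p=p(\nu)$ with $\nu\le p\le\nu^{\mathcal O(1)}$, and noise distributions on the integers in $[-p/8,p/8]$, with the following property. No algorithm running in time $2^{\nu^\beta}$ distinguishes, with advantage $1/3$ for all large $\nu$, between samples $(\boldsymbol a,\ \boldsymbol a^\top\boldsymbol s+e \bmod p)$ and uniform samples from $\mathbb Z_p^{\nu+1}$. Here $\boldsymbol s\in\{-1,+1\}^\nu$ is a uniform secret, and each sample uses a fresh uniform $\boldsymbol a\in\mathbb Z_p^\nu$ and fresh noise $e$.

**Theorem 5** *Assume LWE, and fix $c\in(0,1)$ and $C>0$. No algorithm running in time polynomial in $K$, $1/\gamma$ and the input length guarantees*
$$\mathbb E\,M\le(K/\gamma)^C+(K\log n)^C\;2^{(\log(1/\gamma))^{1-c}}\;\Phi_R(\boldsymbol u)$$
*for all graphs and all labellings with at most $K$ clusters and margin $\gamma$. This holds even if $K$ and $\gamma$ are given.*

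Representing a pseudorandom label by the sign of a polynomial, outside a rare event, is an idea from the hardness of agnostic learning [7, 15]. Here the rare events are absorbed by the choice of cluster, so that no example is misclassified.

*Proof:* Let $\delta=c/4$ and, for large $\nu$, put
$$R=\lfloor e^{\nu^{1-2\delta}}\rfloor,\qquad N=\lceil e^{\nu^{1-\delta/2}}\rceil,\qquad\omega=\nu^{1-\delta},\qquad J=\lceil\nu^{2\delta}\rceil,$$
$$\ell=\lceil4\omega+5\rceil+2J,\qquad K=(2\nu+5)^J,\qquad\gamma=\nu^{-3\ell}.$$
Let $G$ be the complete bipartite graph between $K$ *hubs* and $N$ other nodes. Each of the latter receives $R$ examples.

To make an example from a sample $(\boldsymbol a,b)$, draw a uniform label $y$ and add $p/2$ to $b$ if $y=-1$. Divide by $p$ and reduce modulo $1$ to obtain $z\in(-1/2,1/2]^{\nu+1}$. The instance is $x=\big((z,1)/\nu\big)^{\otimes\ell}$, which has norm at most $1$ and dimension at most $1/\gamma$.

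For uniform samples, the labels are independent of the instances. Any algorithm then makes more than $NR/4$ mistakes with probability $1-o(1)$.

For LWE samples, let $\xi=(-\boldsymbol s,1)^\top z$. Then $y=\operatorname{sgn}\cos(2\pi\xi)$, and $\xi$ is at distance at least $1/8$ from the set $\Lambda=\frac14+\frac12\mathbb Z$. Call the example an *outlier* if $|\xi|>\omega+1$. The first $\nu$ terms of $\xi$ are independent, and their sum has mean at most $1/2$ in absolute value. By Hoeffding's inequality, an outlier has probability at most $2e^{-2\nu^{1-2\delta}}$. The probability that some node receives $J$ or more outliers is therefore at most
$$N\big(2Re^{-2\nu^{1-2\delta}}\big)^J\le N2^Je^{-\nu}=o(1).$$
Suppose this does not happen.

Let $f_0(\xi)=\pm\prod(\xi-\theta)$, where the product is over $\theta\in\Lambda$ with $|\theta|\le\omega+1$, and the sign makes $f_0(0)>0$. The sign of $f_0$ is correct on every example that is not an outlier.

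For a given node, consider each component $(\theta,\theta')$ of $\mathbb R\setminus\Lambda$ containing one of its examples on which this sign is wrong. For each such component, multiply $f_0$ by $(\xi-\theta)(\xi-\theta')$. This changes the sign only in that component. The resulting polynomial $f$ has degree at most $\ell$ and satisfies $yf(\xi)\ge8^{-\ell}$ on all examples of the node. Since $|\xi|\le(\nu+1)/2$, at most $2\nu+4$ components can occur. Hence at most $K$ different polynomials arise.

Pad $f$ with factors equal to $1$ until it has $\ell$ factors. Each factor has the form $w^\top(z,1)$ with $\|w\|\le2\nu$. Let $u$ be the tensor product of the vectors $w/(2\nu)$, with the leading sign of $f$. Then $\|u\|\le1$ and
$$y\,u^\top x\ge(16\nu^2)^{-\ell}\ge\gamma .$$
Assign these vectors to their nodes, and assign them to the hubs so that each appears on some hub. The labelling has margin $\gamma$, at most $K$ clusters, and $\Phi_R\le n-1\le2N$.

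We have $\log(1/\gamma)=\mathcal O(\nu^{1-\delta}\log\nu)$ and $\log K=\mathcal O(\nu^{2\delta}\log\nu)$. Since $\delta<1/4$, it follows that
$$(K/\gamma)^C=o(N),\qquad(K\log n)^C\,2^{(\log(1/\gamma))^{1-c}}\le e^{\mathcal O(\nu^{2\delta}\log\nu+\nu^{1-4\delta})}=o(R).$$
The supposed algorithm thus makes $o(NR)$ expected mistakes. By Markov's inequality, it makes at most $NR/4$ with probability $1-o(1)$.

Counting mistakes therefore distinguishes the two kinds of samples in time $N^{\mathcal O(1)}\le2^{\nu^{1-\delta/4}}$, contradicting the assumption. □

For labellings with few distinct vectors, a gap remains between the price $1/\gamma$ per unit of cutsize achieved here and the price $2^{(\log(1/\gamma))^{1-c}}$ excluded by Theorem 5. That theorem also needs a growing number of clusters. Whether (1) is attainable in polynomial time for two clusters is open. By Theorem 4, it would require a guarantee that is not convex in the labelling.
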